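# Multi-Class Margin Learning with Convex Regularizers: Lower Bounds at Rank Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a convex regularizer can replace the nonconvex tail sum of singular values in multi-class margin learning. We construct a noiseless problem with $K$ classes, standard Gaussian inputs in $\mathbb R^d$ and a target of rank two. We consider every convex regularizer that treats the classes symmetrically, vanishes only at zero and is chosen without labels. For large $K$ and $n\ge K\log K$ labels, the expected truncated hinge loss stays near 1 until $n$ reaches order $dK$ if the regularizer is rotation invariant. It stays near 1 until order $dK/\log K$ if the regularizer is built from unlabeled samples, however many. The second bound also covers regularizers that use the labeled inputs, provided $d\le cK^{3/2}$ for a small constant $c$. In the same ranges, hard-margin classifiers misclassify almost every test point. In contrast, global minimizers of the tail-sum objective need only $\tilde O(d+K)$ labels, and a polynomial-time algorithm achieves this on our example.

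## 1 Introduction

A linear classifier with $K$ classes in $\mathbb R^d$ has $dK$ parameters, and regularization is the usual way to learn it from fewer labels. Li et al. [2019] combine three penalties: the Frobenius norm, a graph Laplacian term that brings in unlabeled samples, and the tail sum of the singular values. Only the last is nonconvex. Their experiments favor the full objective over its convex special cases.

It is natural to try to improve this method by making it convex. One could substitute the trace norm, or use the unlabeled samples to design a better convex penalty. The trace norm is nearly optimal for Gaussian matrix sensing, so one might expect little loss.

We show that the loss can be a factor of $\min(d,K)$ in the number of labels, up to logarithms. Our example cuts a hidden plane into $K$ equal sectors. We prove a lower bound for convex, class-symmetric, positive regularizers chosen without labels, and for losses that vanish at margin 1. For rotation-invariant regularizers, including the trace norm, order $dK$ labels are needed, which is also enough to learn with no rank assumption. For the other regularizers we lose a factor $\log K$, and we require $d\le cK^{3/2}$ if they depend on the labeled inputs. The tail-sum objective needs only $\tilde O(d+K)$ labels.

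The cause is that a classifier which resolves $K$ thin sectors must have very large weights. A convex, class-symmetric set that contains such classifiers for many hidden planes also contains a matrix that memorizes the sample. The regularizer then prefers memorization.

### 1.1 Related Work

Trace-norm regularization of the multi-class SVM goes back to Amit et al. [2007]. The tail sum was analyzed for multi-label learning by Xu et al. [2016] and combined with unlabeled samples by Li et al. [2019; 2023]. Lei et al. [2019] give norm-based upper bounds, and Daniely et al. [2012] show that the unstructured problem has sample complexity $\tilde\Theta(dK)$.

The closest lower bound is that of Celentano and Montanari [2022]. They treat a broad class of permutation-symmetric convex penalties in linear regression, with sample size proportional to the dimension. We take from them the idea of ruling out a whole symmetric family at once. Oymak et al. [2015] prove polynomial gaps for combinations of norms when a signal has several structures simultaneously. Our gap is polynomial and arises from low rank alone. Sabato et al. [2013] also use the ability to fit a sample with a margin to prove distribution-specific lower bounds, for binary Euclidean margins. We are not aware of an earlier lower bound against all class-symmetric convex regularizers in multi-class classification.

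## 2 Problem Definition

We observe $n$ i.i.d. labeled samples $(x_i,y_i)\in\mathbb R^d\times\{1,\dots,K\}$ and $u$ unlabeled samples from the same marginal.

### 2.1 Regularized Margin Classifiers

A matrix $W\in\mathbb R^{d\times K}$ with columns $w_j$ has margin
$$\rho_W(x,y)=\langle w_y,x\rangle-\max_{j\ne y}\langle w_j,x\rangle .$$
Let $\phi(t)=\min\{1,|1-t|_+\}$ be the truncated hinge loss. Write $L(W)=\mathbb E\,\phi(\rho_W)$, let $\widehat L(W)$ be its empirical version, and put $\operatorname{err}(W)=\mathbb P[\rho_W\le0]$. Lower bounds on $L$ also apply to the ordinary hinge risk.

The objective of Li et al. [2019] is
$$\frac1n\sum_{i=1}^n|1-\rho_W(x_i,y_i)|_++\tau_A\|W\|_F^2+\tau_I\operatorname{tr}(W^TMW)+\tau_S\sum_{j>\theta}\lambda_j(W).\tag{1}$$
Here $\lambda_j$ is the $j$-th largest singular value, and $M=X\mathbf LX^T\succeq0$ is formed from the inputs $X$ and a graph Laplacian $\mathbf L$. We minimize (1) over all matrices, without their normalization $\|W\|\le1$.

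We compare (1) with estimators of the form
$$\widehat W\in\arg\min_W\ \frac1n\sum_{i=1}^n\ell(\rho_W(x_i,y_i))+\tau\,\Omega(W),\tag{2}$$
where $\tau>0$ and $\ell:\mathbb R\to[0,\infty]$ vanishes on $[1,\infty)$. This includes the hinge, squared hinge and ramp losses. It also includes the *hard-margin* classifier, for which $\ell(t)=\infty$ when $t<1$. We assume that the minimum is finite and attained. The weight $\tau$, the loss and the minimizer may be selected in any measurable way, even using the labels and the target.

### 2.2 Definitions

**Definition 1.** A function $\Omega:\mathbb R^{d\times K}\to[0,\infty]$ is *admissible* if it is convex, vanishes exactly at $0$, and satisfies $\Omega(WP)=\Omega(W)$ for every permutation matrix $P$. It is *rotation invariant* if also $\Omega(OW)=\Omega(W)$ for every orthogonal $O$.

**Remark 1.** The permutation condition says that $\Omega$ ignores the names of the classes. Schatten norms and group norms are admissible. So is the penalty in (1) when $\tau_A>0$ and either $\tau_S=0$ or $\theta=0$. A norm constraint may be added, and $\Omega$ need not be efficiently computable.

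**Definition 2.** Let $V\in\mathbb R^{2\times K}$ have columns $v_j=(\cos\frac{2\pi j}K,\sin\frac{2\pi j}K)^T$, and let $U\in\mathbb R^{d\times2}$ have orthonormal columns. The *sector distribution* $\mu_U$ is given by
$$x\sim N(0,I_d),\qquad y=\arg\max_j\langle v_j,U^Tx\rangle .$$

Each class is a convex cone of probability $1/K$. The rank-two matrix $UV$ has positive margin almost surely.

## 3 Lower Bound for Convex Regularizers

This section states the lower bound for Gaussian inputs and derives a convergence rate from it. All proofs are in Section 6.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is $c=c(\epsilon)>0$ with the following property. Let $K\ge1/c$ and $n\ge K\log K$. Draw $U$ uniformly and draw the labeled samples from $\mu_U$. Let $\Omega$ be a random admissible regularizer such that $U$ is independent of $(\Omega,x_1,\dots,x_n)$. Suppose that one of the following holds:*

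- *(a) $\Omega$ is rotation invariant and $n\le c\,dK$;*
- *(b) $\Omega$ is independent of $x_1,\dots,x_n$ and $n\le c\,dK/\log K$;*
- *(c) $d\le cK^{3/2}$ and $n\le c\,dK/\log K$.*

*Then, with probability at least $1-\epsilon$, the estimator (2) satisfies*
$$L(\widehat W)\ge1-\epsilon\qquad\text{and}\qquad\operatorname{err}(\widehat W)\ge1-\widehat L(\widehat W)-\epsilon .$$

The theorem holds for every $u$, because the unlabeled samples are independent of $U$. Case (a) covers the trace norm and the Frobenius norm. Case (b) allows a Laplacian built from the unlabeled samples, and case (c) allows one built from all $n+u$ inputs.

The first inequality holds at every regularization strength. The second says that the better the estimator fits its sample, the larger its test error must be. A hard-margin classifier has $\widehat L=0$, and hence error at least $1-\epsilon$.

**Corollary 1.** *Let $c=c(1/2)$ and $K\ge1/c$. Consider a hard-margin learner that chooses a finite admissible regularizer from the marginal distribution and all the inputs. Put $N=c\,dK$ if its regularizers are rotation invariant. Otherwise assume $d\le cK^{3/2}$ and put $N=c\,dK/\log K$. Suppose $N\ge4K\log K$. For every $n\ge K\log K$ and every $u$, some distribution separated by a rank-two matrix gives*
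$$\mathbb E\operatorname{err}(\widehat W)\ge\tfrac1{16}\min\{1,N/n\}.$$

### 3.1 Comparison with Other Bounds

**Trace-norm recovery.** The trace norm recovers a rank-two matrix from $\tilde O(d+K)$ Gaussian linear measurements [Recht et al., 2010], and similar guarantees hold for one-bit measurements [Plan and Vershynin, 2013]. Theorem 1(a) shows that they do not extend to multi-class margin learning.

**Norm-based bounds.** Bounds such as those of Lei et al. [2019] depend mildly on $K$ at a fixed norm and margin. They are consistent with Theorem 1, since the typical margin of $UV$ is of order $K^{-2}$.

**Semi-supervised bounds.** As $u\to\infty$, Theorem 1 of Li et al. [2019] would give $L=O(1/n)$ for every hypothesis with zero training loss, with a constant free of $d$ and $K$. The hard-margin SVM ignores the unlabeled samples and contradicts this by our Theorem 1. Rescaling it to unit norm only changes the Lipschitz constant of the loss, by a factor independent of $u$. That bound therefore cannot hold uniformly over the hypothesis space; its proof equates the Rademacher complexities on $n$ and $n+u$ points. We do not use it.

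| Method | Labels on $\mu_U$ | Result |
|---|---|---|
| Admissible, rotation invariant | at least $c\,dK$ | Theorem 1(a) |
| Admissible, built from unlabeled samples | at least $c\,dK/\log K$ | Theorem 1(b) |
| Admissible, built from all inputs, $d\le cK^{3/2}$ | at least $c\,dK/\log K$ | Theorem 1(c) |
| Hard-margin SVM | $O(dK)$ | Proposition 1 |
| Global minimizer of (1), $\theta=2$ | $O((d+K)\log(dK))$ | Theorem 2 |
| Algorithm 1, polynomial time | $O(d\log^2K+K\log K)$ | Theorem 3 |

Table 1: Labels needed for small constant loss, for large $K$. The lower bounds concern $n\ge K\log K$.

## 4 Algorithms

### 4.1 The Convex Baseline

The classical support-vector argument [Vapnik, 1998] gives the following bound.

**Proposition 1.** *If some matrix has positive margin almost surely, the hard-margin classifier with $\Omega(W)=\|W\|_F^2$ satisfies $\mathbb E\,L(\widehat W)\le dK/(n+1)$.*

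Hence Theorem 1(a) and the rotation-invariant case of Corollary 1 are tight up to constants. The other cases are tight up to $\log K$.

### 4.2 The Tail-Sum Objective

An exact-penalty argument and standard VC theory show that (1) does exploit low rank.

**Theorem 2.** *Let $\theta\ge1$, $\tau_A,\tau_I\ge0$ and $\tau_S>\sqrt2\max_i\|x_i\|$, and let $J^*$ be the minimum of (1). For every distribution, with probability at least $1-\delta$, every global minimizer has rank at most $\theta$ and satisfies*
$$L(\widehat W)\le2J^*+C\,\frac{\theta(d+K)\log(2nK)+\log(1/\delta)}n,$$
*where $C$ is an absolute constant. If a matrix of rank at most $\theta$ has positive margin almost surely, then $J^*=0$ at $\tau_A=\tau_I=0$, and $J^*\to0$ as $\tau_A,\tau_I\to0$.*

For $d=K$, the tail sum thus needs $O(K\log K)$ labels on $\mu_U$, while the trace norm needs order $K^2$.

### 4.3 A Polynomial-Time Algorithm

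The sector distribution is not computationally hard. The algorithm below uses the fact that two inputs with the same label have nearly parallel projections on the hidden plane. Like an admissible regularizer, it ignores the names of the classes. Spectral initialization followed by updates on fresh batches is a familiar design in low-rank recovery [Jain et al., 2013]. Let $J$ be the rotation of $\mathbb R^2$ by a right angle.

**Algorithm 1** (parameters $m,m',T$).

1. Pair each of the first $(T+1)m$ inputs $x$ with the next unused input $x'$ of the same label among the remaining samples. Split the pairs into batches $0,\dots,T$ of size $m$. Reserve $m'$ further inputs of each class.
2. Let $A\in\mathbb R^{d\times2}$ contain the top two eigenvectors of the average of $xx'^T+x'x^T$ over batch $0$.
3. For each of the batches $1,\dots,T$, write $q=JA^Tx'$ and compute
$$B=A-\frac1m\sum_{(x,x')}\langle A^Tx,q\rangle\,xq^T .$$
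Replace $A$ by an orthonormal basis of the columns of $B$.
4. Let $\hat v_j$ be the normalized mean of $A^Tx$ over the reserved inputs of class $j$. Return $A[\hat v_1,\dots,\hat v_K]$.

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and let $K$ be sufficiently large in terms of $\epsilon$. For every $U$, Algorithm 1 with suitable parameters uses $O_\epsilon(d\log^2K+K\log K)$ labeled samples from $\mu_U$ and has error at most $\epsilon$ with probability at least $1-\epsilon$.*

## 5 Conclusion

The tail-sum penalty can save a factor $\min(d,K)$ in labels, up to logarithms, over every admissible convex regularizer covered by Theorem 1. Designing the regularizer from unlabeled samples does not close this gap.

Some limits remain. Cases (b) and (c) leave a factor $\log K$, and case (c) restricts $d$. When the training loss is near 1, we bound the margin loss but not the zero-one error. We do not treat cross-entropy. Theorem 2 concerns global minimizers of (1), and we make no claim that the proximal method of Li et al. [2019] finds them.

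## 6 Proof

Throughout, $C$ denotes absolute constants. For a convex set $\mathcal D$, let $h_{\mathcal D}$ be its support function and $w(\mathcal D)=\mathbb E\,h_{\mathcal D}(g)$ its Gaussian width, where $g$ is standard normal. We write $z=U^Tx$ and $z_i=U^Tx_i$. Standard Gaussian concentration, random matrix and covariance estimates are used as in [Vershynin, 2018].

For Theorem 1, put
$$\eta=\epsilon/22,\qquad\nu=\sqrt{n/(dK)},\qquad\gamma=\eta^3\nu,\qquad\sigma=C_0\nu/\eta,$$
where $C_0$ is a large absolute constant. We take $c$ sufficiently small in terms of $\eta$. In all three cases we then have $\sigma\le1$, $n/K\le cd$ and $d\ge(\log K)/c$.

Let $\bar w$ be the mean column of $W$, and define the spread of $W$ in a direction $e$ by
$$s_W(e)=\frac1K\sum_{j=1}^K|\langle w_j-\bar w,e\rangle| .$$

**Lemma 1 (accurate classifiers are large).** *There is $c_\eta>0$ with the following property. Suppose $\mathbb P[\rho_W\ge\gamma]\ge\eta$ under $\mu_U$. If $e$ is a unit vector and $\kappa=\|U^Te\|\ge1/(c_\eta K)$, then $s_W(e)\ge c_\eta\gamma K^2\kappa^2$.*

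*Proof.* Put $\beta_j=\langle w_j-\bar w,e\rangle$, $H=5s_W(e)/\eta$ and $R=\sqrt{5/\eta}$. Write $x=x_0+te$ with $x_0\perp e$, and let $f$ be a unit vector in the range of $U$ orthogonal to $e$. Each of the events
$$|\beta_y|>H,\qquad|t|>R,\qquad\|z\|^2>10/\eta,\qquad|\langle f,x\rangle|<\eta/5$$
has probability at most $\eta/5$. So with probability at least $\eta/5$, none occurs and $\rho_W\ge\gamma$. By Fubini's theorem, for some $x_0$ this happens on a set $E$ of values of $t$ with Lebesgue measure at least $\eta/5$.

As $t$ varies, $z$ moves at speed $\kappa$ along a line at distance $|\langle f,x_0\rangle|$ from the origin. Its angle is monotone, with derivative of size $\kappa|\langle f,x_0\rangle|/\|z\|^2$. On $E$ this is at least $\kappa\eta^2/50$. A class spans the angle $2\pi/K$, so it occupies measure at most $100\pi/(K\kappa\eta^2)$ in $E$. Hence $E$ contains points $t_1<\dots<t_m$ with distinct labels $j_1,\dots,j_m$, where
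$$m\ge\eta^3K\kappa/(500\pi).$$
For small $c_\eta$ we have $m\ge2$.

The affine function $t\mapsto\langle w_{j_{k+1}}-w_{j_k},x_0+te\rangle$ is at most $-\gamma$ at $t_k$ and at least $\gamma$ at $t_{k+1}$. Therefore
$$(\beta_{j_{k+1}}-\beta_{j_k})(t_{k+1}-t_k)\ge2\gamma .$$
Take square roots, sum over $k$ and apply Cauchy–Schwarz. Both sums telescope, giving $(m-1)\sqrt{2\gamma}\le\sqrt{2H\cdot2R}$. Thus $H\ge\gamma m^2/(8R)$, which proves the claim. □

For an admissible $\Omega$ and $t>0$, let $\mathcal C_t$ be the closure of $\{W+\xi\mathbf1^T:\Omega(W)\le t,\ \xi\in\mathbb R^d\}$. Define
$$\mathcal B_t=\{\xi\in\mathbb R^d:\ \xi q^T\in\mathcal C_t\text{ for all }q\in[-1,1]^K\}.$$
Both sets are closed, convex and contain $0$, and $\mathcal B_t$ is symmetric. In particular, $\mathcal C_t$ is closed under nonnegative combinations of total weight at most 1.

**Lemma 2 (sublevel sets).** *(i) If $\Omega(W)\le t$, then $h_{\mathcal B_t}(e)\ge s_W(e)/4$ for all $e$. (ii) If a matrix in $\mathcal C_t$ has all training margins at least 2, then $\Omega(\widehat W)<t$.*

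*Proof.* (i) Let $p_j$ be the sign of $\langle w_j-\bar w,e\rangle$, and let $q\in[-1,1]^K$. Subtract the means from $p$ and $q$ to obtain $\tilde p,\tilde q\in[-2,2]^K$. The matrix
$$Q=\frac1K\Big(\mathbf1\mathbf1^T+\frac14\tilde p\tilde q^T\Big)$$
is doubly stochastic. By Birkhoff's theorem it is an average of permutation matrices, so $\Omega(WQ)\le t$. With $\xi=W\tilde p/(4K)$, we have $WQ=\bar w\mathbf1^T+\xi\tilde q^T$, and hence $\xi q^T\in\mathcal C_t$. Since $\xi$ does not depend on $q$, it lies in $\mathcal B_t$. Finally, $\langle\xi,e\rangle=s_W(e)/4$.

(ii) Margins are continuous and are unchanged by adding $\xi\mathbf1^T$. So some $W$ with $\Omega(W)\le t$ has all training margins at least $3/2$. The matrix $2W/3$ has zero loss and $\Omega(2W/3)\le2t/3$. Optimality in (2) gives $\Omega(\widehat W)\le2t/3$. □

**Lemma 3 (memorization).** *Let $\mathcal D$ be a fixed closed, convex, symmetric subset of the unit ball with $w(\mathcal D)\ge\eta\sqrt d/5$. Let $a=\sigma K^2e^{-1/\sigma^2}$; if $\sigma^{-2}\ge2\log K$, we may instead take $a=0$. With probability at least $1-2/K$, there is a matrix $Z$ with columns in $\sigma\mathcal D$ such that $aUV+Z$ has all training margins at least 2.*

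*Proof.* We choose the columns in $\sigma\mathcal D'$, where $\mathcal D'$ is the part of $\mathcal D$ orthogonal to $U$. To bound its width, fix a vector $f$ and let $\xi_0$ maximize $\langle\cdot,f\rangle$ over $\mathcal D$. Every point of $\mathcal D$ has the form $t\xi_0+2\xi'$ with $|t|\le1$ and $\xi'\in\mathcal D\cap f^\perp$. Hence $w(\mathcal D)\le1+2w(\mathcal D\cap f^\perp)$. Applying this twice gives $w(\mathcal D')\ge\eta\sqrt d/20-1$.

*Reduction to one class.* Put $\Delta_{ij}=a\langle v_{y_i}-v_j,z_i\rangle\ge0$. It suffices to find, for each $j$, a vector $\xi\in\mathcal D'$ with
$$\sigma\langle\xi,x_i\rangle\ge3\quad(y_i=j),\qquad\sigma\langle\xi,x_i\rangle\le1+\Delta_{ij}\quad(y_i\ne j).$$
Indeed, the score of $y_i$ then exceeds that of $j\ne y_i$ by at least $\Delta_{ij}+3-(1+\Delta_{ij})=2$.

Fix $j$, and condition on $U$ and the $z_i$. After sign changes, the constraints read $\langle\xi,g_i\rangle\ge b_i$. Here the $g_i$ are independent standard normal vectors orthogonal to $U$, and
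$$b_i=3/\sigma\quad(y_i=j),\qquad b_i=-(1+\Delta_{ij})/\sigma\quad(y_i\ne j).$$

*Size of the thresholds.* Let $\psi(b)=\mathbb E(b+\zeta)_+^2$ with $\zeta\sim N(0,1)$. Then $\psi(3/\sigma)\le10/\sigma^2$, and $\psi(-b)\le e^{-b^2/2}$ for $b\ge0$. Averaging over $z_i$,
$$\mathbb E\,\psi(b_i)\le\frac{10}{K\sigma^2}+e^{-1/(2\sigma^2)}\,\mathbb E\,e^{-\Delta_{ij}^2/(2\sigma^2)} .$$
If $a=0$, the last term is at most $1/K$.

Otherwise, let $\pi t$ be the angle between $z_i$ and $v_j$. The variable $t$ is uniform on $[0,1]$ and independent of $\|z_i\|$. For $t\ge2/K$, concavity of the sine gives
$$\frac{\Delta_{ij}}{a\|z_i\|}\ge\cos\frac{\pi t}2-\cos\pi t=2\sin\frac{3\pi t}4\sin\frac{\pi t}4\ge t^2 .$$
Integrating over $t$,
$$\mathbb E\,e^{-\Delta_{ij}^2/(2\sigma^2)}\le\frac2K+C\sqrt{\frac\sigma a}\;\mathbb E\|z_i\|^{-1/2}\le\frac CKe^{1/(2\sigma^2)} .$$

In both cases, the independent variables $\sigma^2\psi(b_i)/10$ lie in $[0,1]$ and have mean at most $C/K$. By Chernoff's bound, outside an event of probability $e^{-2n/K}\le K^{-2}$,
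$$\sum_i\psi(b_i)\le\frac{Cn}{K\sigma^2}=\frac{C\eta^2d}{C_0^2}.\tag{3}$$

*Feasibility.* By convex separation, the constraints are feasible if
$$Y=\min_{\alpha\ge0,\ \|\alpha\|=1}\ \max_{\xi\in\mathcal D'}\ \sum_i\alpha_i(\langle\xi,g_i\rangle-b_i)$$
is nonnegative. We use Gordon's min–max theorem [Gordon, 1988; Thrampoulidis et al., 2015]. Let $G,\zeta,g,g'$ have independent standard normal entries. For compact index sets and continuous $\chi$, it states that
$$\min_\alpha\max_\xi\big[\alpha^TG\xi+\zeta\|\alpha\|\|\xi\|+\chi(\alpha)\big]$$
stochastically dominates
$$\min_\alpha\max_\xi\big[\|\alpha\|\langle g,\xi\rangle+\|\xi\|\langle g',\alpha\rangle+\chi(\alpha)\big].$$

Take $\chi(\alpha)=-\langle\alpha,b\rangle$. In the second expression, choose $\xi$ to maximize $\langle g,\xi\rangle$. The value is then at least $h_{\mathcal D'}(g)-\|(b-\|\xi\|g')_+\|$. Since $\|\xi\|\le1$ and $\xi$ is independent of $g'$, Jensen's inequality gives
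$$\mathbb EY\ge w(\mathcal D')-\Big(\sum_i\psi(b_i)\Big)^{1/2}-1 .$$

We have $\eta^2d=C_0^2n/(K\sigma^2)\ge C_0^2\log K$. So (3) gives $\mathbb EY\ge\eta\sqrt d/40$ when $C_0$ is large. As $Y$ is 1-Lipschitz in $(g_i)$,
$$\mathbb P[Y<0]\le e^{-\eta^2d/3200}\le K^{-2}.$$
A union bound over $j$ finishes the proof. □

**Lemma 4 (small test margins are rare).** *With probability at least $1-\eta$ over the sample, every $W$ satisfies*
$$\mathbb P[0\le\rho_W<\gamma]\le\widehat L(W)+21\eta .$$

*Proof.* Let $X_j$ be the matrix of the $n_j$ inputs with label $j$. We use two events:
$$\sum_j|n_j/n-1/K|\le\eta,\qquad\max_j\|X_j\|_{\rm op}\le6\sqrt d .$$
The sum has expectation at most $\sqrt{K/n}\le(\log K)^{-1/2}$, so the first event follows from Markov's inequality.

For the second, $n_j\le d$ except with probability $e^{-d/2}$. Given the labels, $\|U^TX_j\|_F^2$ is chi-squared with $2n_j$ degrees of freedom, and the part of $X_j$ orthogonal to $U$ is a standard Gaussian matrix. Each part has operator norm at most $3\sqrt d$, except with probability $e^{-d/2}$. Since $d\ge(\log K)/c$, both events hold with probability at least $1-\eta$.

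Fix $W$, and let $I_j=\{i:y_i=j,\ \rho_W(x_i,y_i)\ge\eta\}$. Call $j$ *fitted* if $|I_j|\ge\eta n/K$. At most a fraction $\widehat L(W)+\eta$ of the sample has margin below $\eta$. So the unfitted classes contain at most a fraction $\widehat L(W)+2\eta$ of the sample, and their total probability is at most $\widehat L(W)+3\eta$.

For a fitted class $j$, let $\bar x$ be the mean of the inputs in $I_j$, and put $f=\bar x/\|\bar x\|$. Then $\|\bar x\|\le6\sqrt{d/|I_j|}\le6/(\nu\sqrt\eta)$, and so
$$\langle w_j-w_k,f\rangle\ge D:=\eta^{3/2}\nu/6\qquad\text{for all }k\ne j .$$
Write a test point as $x_0+tf$ with $x_0\perp f$. The margin for label $j$ increases in $t$ at rate at least $D$. It therefore lies in $[0,\gamma)$ only on an interval of length at most $\gamma/D$.

Class $j$ is a convex cone containing $f$. Given $x_0$ and $y=j$, the variable $t$ is thus a standard normal conditioned on $t\ge t_0$, for some $t_0\in[-\infty,\infty)$. Its density is at most 1 if $t_0\le0$, and at most its mean if $t_0>0$. Also, $\mathbb E[t^2\mid y=j]\le2$, because $\mathbb E[\|z\|^2\mid y=j]=2$ and the rest of $x$ is independent of the label. Averaging over $x_0$,
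$$\mathbb P[0\le\rho_W<\gamma\mid y=j]\le(1+\sqrt2)\gamma/D\le18\eta .$$
Adding the unfitted classes proves the claim. □

**Proof of Theorem 1.** Let $\mathcal G$ be the event that $\widehat W$ has test margin at least $\gamma$ with probability at least $\eta$. Define
$$t^*=\inf\{t:\ \mathbb P[\mathcal G,\ \Omega(\widehat W)\le t\mid\Omega]\ge\eta\}\in[0,\infty].$$
This is a function of $\Omega$ alone, and $\mathbb P[\mathcal G,\ \Omega(\widehat W)<t^*]\le\eta$. We will show that
$$\mathbb P[\Omega(\widehat W)\ge t^*]\le2/K.\tag{4}$$

We may assume $t^*<\infty$. The infimum is attained by right continuity. It is positive because $\Omega$ vanishes only at $0$, and $\widehat W\ne0$ on $\mathcal G$. Write $\mathcal B=\mathcal B_{t^*}$ and $\mathcal C=\mathcal C_{t^*}$.

Let $\mathcal U$ be the set of frames $U'$ for which some $W$ with $\Omega(W)\le t^*$ satisfies $\mathbb P[\rho_W\ge\gamma]\ge\eta$ under $\mu_{U'}$. Since $U$ is independent of $\Omega$, the set $\mathcal U$ has uniform measure at least $\eta$. For $U'\in\mathcal U$ and unit $e$ with $\|U'^Te\|\ge1/(c_\eta K)$, Lemmas 1 and 2(i) give
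$$h_{\mathcal B}(e)\ge\Lambda\|U'^Te\|^2,\qquad\Lambda=c_\eta\gamma K^2/4=c'_\eta\sigma K^2,\tag{5}$$
where $c'_\eta>0$ depends only on $\eta$. By Lemma 2(ii), claim (4) follows once we show that $\mathcal C$ contains the matrix supplied by Lemma 3.

*Case (a).* The set $\mathcal B$ is rotation invariant. Taking $e$ in the range of $U'$ in (5) shows that it contains the ball of radius $\Lambda$. Apply Lemma 3 with $\mathcal D$ the unit ball and $a=\sigma K^2e^{-1/\sigma^2}$. Using the two rows of $V$ and the $K$ coordinate vectors, write $aUV+Z=\sum_k\xi_kq_k^T$ with $q_k\in[-1,1]^K$. Then
$$\sum_k\|\xi_k\|\le2a+K\sigma=\sigma K^2\big(2e^{-1/\sigma^2}+1/K\big)\le\Lambda$$
for small $c$. Hence $aUV+Z\in\mathcal C$.

In the remaining cases $\sigma^{-2}\ge2\log K$, so we take $a=0$.

*Case (b).* Let $f$ be the first column of some $U'\in\mathcal U$. We claim that $\mathcal B$ contains a point within distance $\Lambda/4$ of $\Lambda f/2$. Otherwise, some unit $e$ satisfies
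$$\tfrac\Lambda2\langle f,e\rangle>h_{\mathcal B}(e)+\tfrac\Lambda4 .$$
This forces $\langle f,e\rangle>1/2$. Then (5) gives $h_{\mathcal B}(e)>\Lambda/4$, which forces $\langle f,e\rangle>1$, a contradiction.

Let $\mathcal D$ be the intersection of $\mathcal B/\Lambda$ with the unit ball. The claim shows that $h_{\mathcal D}\ge1/4$ on at least a fraction $\eta$ of the sphere. Thus $w(\mathcal D)\ge\frac\eta4\mathbb E\|g\|\ge\eta\sqrt d/5$.

The set $\mathcal D$ depends only on $\Omega$, which is independent of $U$ and the labeled sample. So Lemma 3 applies conditionally on $\Omega$. The columns of $Z$ lie in $(\sigma/\Lambda)\mathcal B$, and $K\sigma/\Lambda\le1$. Hence $Z\in\mathcal C$.

*Case (c).* For a fixed unit $e$, the variable $\|U^Te\|^2$ has the $\mathrm{Beta}(1,(d-2)/2)$ distribution. Therefore
$$\mathbb P[\|U^Te\|^2<\eta/d]=1-(1-\eta/d)^{(d-2)/2}\le\eta/2 .$$
So for every unit $e$, some $U'\in\mathcal U$ has $\|U'^Te\|^2\ge\eta/d$. Since $d\le cK^{3/2}$, inequality (5) applies. It shows that $\mathcal B$ contains the ball of radius $\Lambda\eta/d\ge\sigma\sqrt K$.

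Apply Lemma 3 with $\mathcal D$ the unit ball. For $q$ uniform on $\{\pm1\}^K$,
$$Z=\mathbb E[(Zq)q^T],\qquad\mathbb E\|Zq\|\le\|Z\|_F\le\sigma\sqrt K .$$
Hence $Z\in\mathcal C$.

This proves (4), and so $\mathbb P[\mathcal G]\le\eta+2/K$. With probability at least $1-2\eta-2/K\ge1-\epsilon$, the event $\mathcal G$ fails and the conclusion of Lemma 4 holds. Then $L(\widehat W)\ge(1-\eta)(1-\gamma)\ge1-\epsilon$, and
$$\operatorname{err}(\widehat W)\ge1-\eta-\big(\widehat L(\widehat W)+21\eta\big)=1-\widehat L(\widehat W)-\epsilon.\qquad□$$

**Proof of Corollary 1.** For $n\le N$, apply Theorem 1 and average over $U$.

For $n>N$, put $p=N/(2n)$ and draw $x_0\sim N(0,I_d)$. Use the marginal $pN(0,I_d)+(1-p)\delta_{x_0}$, with the labels of Definition 2. By Chebyshev's inequality, the number $m$ of labeled draws from the Gaussian component lies in $[N/4,3N/4]$ with probability at least $1/2$.

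Condition on which draws these are. The distinct labeled inputs are $m+1$ independent Gaussian vectors, and repetitions do not change the hard-margin problem. Theorem 1(a) or (c) now gives error at least $p/2$ with conditional probability at least $1/2$. The expected error is therefore at least $p/8=N/(16n)$. Some fixed pair $(U,x_0)$ attains this average. □

**Proof of Proposition 1.** Solve the problem on $n+1$ samples. By the optimality conditions, the solution is a nonnegative combination of the matrices defining its active constraints. By Carathéodory's theorem, $dK$ of them suffice. Deleting a sample that contributes none of these leaves the solution unchanged, so that sample still has margin at least 1. Exchangeability gives the bound. □

**Proof of Theorem 2.** Truncate $W$ to its top $\theta$ singular values. This multiplies $W$ on the right by an orthogonal projection, so neither quadratic penalty increases. Each training margin changes by at most $\sqrt2\lambda_{\theta+1}(W)\|x_i\|$, while the last penalty falls by at least $\tau_S\lambda_{\theta+1}(W)$. Thus every minimizer has rank at most $\theta$.

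Write such a matrix as a product with $\theta(d+K)$ parameters. On $2n$ points, the set $\{\rho_W<t\}$ is determined by the signs of at most $2nK$ quadratic polynomials in these parameters and $t$. By Warren's bound [1968], there are at most $\Pi=(CnK)^{\theta(d+K)+1}$ sign patterns. The relative deviation inequality [Vapnik, 1998] gives, with probability at least $1-\delta$ and simultaneously for all these sets,
$$\mathbb P[\rho_W<t]\le\frac2n\sum_i\mathbf1[\rho_W(x_i,y_i)<t]+\frac{C\log(4\Pi/\delta)}n .$$
Integrate over $t\in[0,1]$, using $\phi(\rho)=\int_0^1\mathbf1[\rho<t]\,dt$ and $\widehat L(\widehat W)\le J^*$.

For the last statement, evaluate (1) at the separating matrix, scaled so that all training margins are at least 1. □

**Proof of Theorem 3.** Now let $\eta$ be a small multiple of $\epsilon^2$. Take $T=\lceil\log_2K\rceil$, $m=\lceil CdT/\eta^3\rceil$ and $m'=\lceil C\eta^{-2}\log K\rceil$. By Chernoff's bound, $C(Tm+Km')$ samples complete step 1 with probability $1-O(1/K)$.

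Generate the inputs of each class from an independent infinite stream. The pairs are then i.i.d., and the two members of a pair are independent given their common uniform label. Put $P=I-UU^T$ and $D=\|PA\|_F$.

*Initialization.* We have $\mathbb E[z\mid y=j]=\beta v_j$ with $\beta\in[1,2]$. Hence $\mathbb E[xx'^T+x'x^T]=\beta^2UU^T$. The matrix $xx'^T+x'x^T$ is half the difference of the outer products of the subgaussian vectors $x\pm x'$. Covariance estimation gives expected operator-norm error $C\sqrt{d/m}$. By the Davis–Kahan theorem and Markov's inequality, $D\le\eta$ with probability $1-O(\sqrt\eta)$.

*Contraction.* Fix $A$ with $D\le\eta$, and put $\omega=\langle A^Tx,q\rangle=\pm\det(A^Tx,A^Tx')$. We have
$$A^Tx=A^TUz+(PA)^Tx,\qquad|\det(z,z')|\le2\pi\|z\|\|z'\|/K .$$
It follows that $\|\omega\|_{L^4}\le C(D+1/K)$. Hölder's inequality then gives
$$\|\mathbb EB-A\|_F\le C(D+1/K),\qquad\mathbb E\|B-\mathbb EB\|_F^2\le\frac{Cd}m(D+1/K)^2 .$$
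Moreover, $Px$ is independent of $(z,x')$ and $\mathbb E[qq^T]=I_2$. Therefore
$$P\,\mathbb EB=PA-\mathbb E[Pxx^TAqq^T]=0 .$$

Except with probability $\eta/T$, we have $\|B-\mathbb EB\|_F\le\frac\eta4(D+1/K)$. Both singular values of $B$ are then at least $1/2$, and the new value of $D$ is at most $\frac\eta2(D+1/K)$. After $T$ rounds, $D\le2\eta/K$.

*Classification.* Rotating or reflecting the basis $A$ does not change the output, so we may assume $\|A-U\|_F\le2D\le4\eta/K$. Given $y=j$, the component of $z$ orthogonal to $v_j$ is centered and has size at most $\pi\|z\|/K$. The vector $(A-U)^Tx$ has subgaussian norm at most $C\eta/K$. So with probability $1-O(1/K)$, every $\hat v_j$ is within angle $C\eta/K$ of $v_j$.

Outside an event of probability $C\sqrt\eta$, a test point has $\|z\|\ge\eta^{1/4}$ and $\|(A-U)^Tx\|\le\eta^{3/4}/K$. Such a point can be misclassified only if $z$ is within angle $C\sqrt\eta/K$ of a sector boundary. That also has probability at most $C\sqrt\eta$. The error is therefore at most $C\sqrt\eta\le\epsilon$. □
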